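# Two Sharp Regularity Thresholds for the Generalization of Heavy-Tailed SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics generalizes on every bounded loss, at a rate set by the temperature alone. We show that this guarantee fails once any amount of $\alpha$-stable noise is present, and we determine exactly how much Hölder regularity of the loss restores it. There are two critical exponents $\theta_1<\theta_2$. They equal $(5-2\alpha)/3$ and $(3-\alpha)/2$ for purely heavy-tailed noise, and $(\alpha-1)/3$ and $1/2$ when a Brownian part is also present. Above $\theta_2$, the generalization gap is $O(n^{-1/2})$ with high probability, uniformly in time and dimension. Between the thresholds, it is $O(\sqrt{d\log d/n})$ uniformly in time, and no dimension-free bound exists. Below $\theta_1$, the dynamics can memorize a dataset of any size with a single parameter. We also settle both endpoints. The lower threshold comes from the asymmetry of a Bregman divergence, which lets vanishingly small ripples in the loss produce an arbitrary drift.

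## 1. Introduction

Let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ be a dataset and let $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ be a loss. The population and empirical risks are $L(w)=\mathbb E_z\ell(w,z)$ and $\widehat L_S(w)=\frac1n\sum_i\ell(w,z_i)$. Training uses a surrogate $f$, possibly equal to $\ell$, through $\widehat F_S(w)=\frac1n\sum_i f(w,z_i)$. We study the model of Dupuis and Şimşekli (2024),
$$
dW_t=-\big(\nabla\widehat F_S(W_t)+\eta W_t\big)dt+\sigma_1\,dL^\alpha_t+\sqrt2\,\sigma_2\,dB_t. \tag{1}
$$
Here $L^\alpha$ is an isotropic stable process of index $\alpha\in(1,2)$, $B$ is an independent Brownian motion, $\eta,\sigma_1>0$ and $\sigma_2\ge0$. The quantity of interest is the generalization gap
$$
G_S(T):=\mathbb E\big[L(W_T)-\widehat L_S(W_T)\,\big|\,S\big].
$$

Equation (1) models both the heavy tails observed in stochastic gradient descent and their deliberate injection. A common intuition is that jumps make the dynamics insensitive to fine features of the loss, and that this favors generalization. We ask which features of the loss actually control $G_S(T)$, and whether $T$ and $d$ must appear in a bound.

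**Related work.** For Langevin dynamics ($\sigma_1=0$), Mou et al. (2018) bounded the gap by discounted gradient norms. Harel et al. (2025) removed the gradients altogether. If $0\le f\le1$, $n\ge8$ and $W_0\sim\mathcal N(0,\sigma_2^2I/\eta)$, they show that with probability at least $1-\zeta$,
$$
G_S(T)\le\sqrt{\frac{\sigma_2^{-2}+\log(n/\zeta)}{2n}}. \tag{2}
$$

For heavy tails, the bounds of Şimşekli et al. (2020) contain an information term that is not controlled. Those of Raj et al. (2023) hold in expectation, and depend on smoothness constants and on $d$. Dupuis and Şimşekli (2024) proved high-probability bounds in terms of $\int_0^T\mathbb E|\nabla\widehat F_S|^2dt$. For $\sigma_2=0$, this integral carries a factor $d^{1-\alpha/2}R^{\alpha-2}$, where the existence of $R$ is an assumption. The same factor appears in the privacy bounds of Dupuis et al. (2025).

A second relevant literature concerns stable SDEs with distributional drift. These are well posed for drifts of regularity above $(1-\alpha)/2$ (Athreya et al., 2020; Chaudru de Raynal and Menozzi, 2022). Kremp and Perkowski (2022) reach $(2-2\alpha)/3$, provided that additional resonant products of the drift are supplied. For $\sigma_2=0$, these exponents are our $\theta_2-1$ and $\theta_1-1$. Finally, physicists have observed that symmetric Lévy noise creates a current in an asymmetric periodic potential (del-Castillo-Negrete et al., 2008; Dybiec et al., 2008). One of our lower bounds builds on this *ratchet* effect.

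**Contributions.** We classify the worst-case behavior of (1) over every Hölder class of surrogate losses. The thresholds are the following.

| Noise | $\theta_1$ | $\theta_2$ |
|---|---|---|
| purely heavy-tailed ($\sigma_2=0$) | $(5-2\alpha)/3$ | $(3-\alpha)/2$ |
| with a Brownian part ($\sigma_2>0$) | $(\alpha-1)/3$ | $1/2$ |

- For $\theta>\theta_2$, we bound the gap independently of $d$, $T$ and the size of the gradients (Theorem 4.2).
- For $\theta_1<\theta\le\theta_2$, we prove a time-uniform bound of order $\sqrt{d\log d/n}$, and show that some dependence on $d$ is necessary (Theorems 4.3 and 4.4).
- For $\theta\le\theta_1$, the gap can be arbitrarily close to $1$ for every $n$ and $d$ (Theorem 4.6). In particular, (2) has no heavy-tailed analogue.

The proofs are in the appendix.

## 2. Technical Background

### 2.1 The noise and its generator

Write $Z_t=\sigma_1L_t^\alpha+\sqrt2\sigma_2B_t$. Its generator is $-\Psi$, where $\Psi=\sigma_1^\alpha(-\Delta)^{\alpha/2}-\sigma_2^2\Delta$. We realize $Z$ as a standard Brownian motion run with the independent clock
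$$
\tau_t=2\sigma_2^2t+2\sigma_1^2\,\Xi_t,
$$
where $\Xi$ is the subordinator with $\mathbb Ee^{-\lambda\Xi_t}=e^{-t\lambda^{\alpha/2}}$.

Let $\beta$ be the order of $\Psi$, so that $\beta=2$ if $\sigma_2>0$ and $\beta=\alpha$ otherwise. All negative moments of $\Xi_1$ are finite, so
$$
\mathbb E\,\tau_t^{-a}\le c_a\,t^{-2a/\beta}\qquad(a\ge0,\ t>0). \tag{3}
$$
In this notation,
$$
\theta_1=2-\beta+\frac{\alpha-1}3,\qquad\theta_2=\frac{3-\beta}2 .
$$

The Lévy measure of $L^\alpha$ is $C_{\alpha,d}|y|^{-d-\alpha}dy$, with $C_{\alpha,d}=\alpha2^{\alpha-1}\pi^{-d/2}\Gamma(\frac{d+\alpha}2)/\Gamma(1-\frac\alpha2)$. Set $\delta_yu=u(\cdot+y)-u$ and
$$
k(y)=\frac{\sigma_1^\alpha C_{\alpha,d}}{\alpha}\frac{y}{|y|^{d+\alpha}},\qquad
\widetilde\nabla u=\sigma_2^2\nabla u+\int k(y)\,\delta_yu\,dy .
$$
The operator $\widetilde\nabla$ has symbol $i\xi(\sigma_2^2+\sigma_1^\alpha|\xi|^{\alpha-2})$. Hence $\widetilde\nabla\cdot\nabla=-\Psi$, and $\widetilde\nabla\operatorname{div}\chi=-\Psi\chi$ for curl-free $\chi$. The fractional Fokker–Planck equation with drift $b$ reads $\partial_tm=-\operatorname{div}j$, where
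$$
j=mb-\widetilde\nabla m \tag{4}
$$
is the *current* of $m$.

### 2.2 PAC-Bayesian bounds

Let $\rho_T^S$ be the law of $W_T$ given $S$, and let $\pi$ be a probability measure that does not depend on $S$. Theorem 2.1 of Dupuis and Şimşekli (2024), applied to a loss in $[0,1]$, states that with probability at least $1-\zeta$,
$$
G_S(T)\le\sqrt{\frac{\mathrm{KL}(\rho^S_T\|\pi)+\log(3/\zeta)}n}. \tag{5}
$$

## 3. Main Assumptions

**Assumption 3.1.** The initialization $W_0\sim\mathcal N(0,vI_d)$, with $v\ge0$, is independent of the data and the noise. Each $f(\cdot,z)$ has a Lipschitz gradient.

This assumption holds throughout. The Lipschitz constant of the gradient only ensures that (1) is well posed, and enters none of our bounds. For $\theta\in(0,1]$, let
$$
[F]_\theta=\sup_{0<|x-x'|\le1}\frac{|F(x)-F(x')|}{|x-x'|^\theta},\qquad\|F\|_\theta=\|F\|_\infty+[F]_\theta .
$$
The seminorm is nondecreasing in $\theta$ and does not require $F$ to be bounded.

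**Definition 3.2.** $\mathcal P_d(\theta,K)$ is the class of problems $(\mathcal Z,\mu_z,\ell,f)$ on $\mathbb R^d$ such that $[f(\cdot,z)]_\theta\le K$ for every $z$.

The letter $c$ denotes constants that depend only on $\alpha,\sigma_1,\sigma_2,\eta,v$ and the Hölder exponents involved. We write $C_b^\infty$ for the functions that are bounded together with all their derivatives.

## 4. Generalization across Regularity Classes

### 4.1 Warm-up: a bound in terms of gradients

Let $\pi_T$ be the law of $W_T$ when $f=0$.

**Proposition 4.1.** For all $d$, $T$ and $S$,
$$
\mathrm{KL}(\rho_T^S\|\pi_T)\le c\int_0^Te^{-\eta(T-t)}\min(1,T-t)^{1-2/\beta}\;\mathbb E|\nabla\widehat F_S(W_t)|^2\,dt .
$$

The weight is integrable because $\beta>1$. Together with (5), this gives an exponentially discounted bound that involves neither $d$ nor $R$. The proof absorbs the displacement accumulated in each time window into the noise of the next window.

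### 4.2 The dimension-free regime

On a rough loss, the gradients can be huge while their time integral remains small. This averaging does not depend on the dimension as long as $\theta>\theta_2$.

**Theorem 4.2.** Let $\theta>\theta_2$ and $\kappa=(\theta+\beta-2)/\beta$. For all $d,n,T$ and every problem in $\mathcal P_d(\theta,K)$, with probability at least $1-\zeta$,
$$
G_S(T)\le\sqrt{\frac{c\,(K^2+K^{2/\kappa})+\log(3/\zeta)}n}.
$$

### 4.3 The intermediate regime

**Theorem 4.3.** Let $\theta>\theta_1$. For all $d,n,T$ and every problem in $\mathcal P_d(\theta,K)$, with probability at least $1-\zeta$,
$$
G_S(T)\le\sqrt{\frac{c\,d\log(1+d+K+1/T)+\log(3/\zeta)}n}.
$$

The proof replaces the Gibbs measure by a weight $m=e^\varphi$ with $\widetilde\nabla\varphi\approx-\nabla\widehat F_S$. Its current is governed by the failure of the chain rule,
$$
\widetilde\nabla m(x)-m(x)\widetilde\nabla\varphi(x)=\int k(y)\,D\big(m(x),m(x+y)\big)\,dy, \tag{6}
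$$
where $D(a,b)=a\log(a/b)-a+b$.

This Bregman divergence also drives the entropy flow of Dupuis and Şimşekli (2024). Their Appendix E identifies its asymmetry as the obstacle to time-uniform bounds. In (6) the kernel is odd, so the symmetric part of $D$ cancels on average. The asymmetric part is cubic in the increments of $m$, and it is integrable when $m$ is Hölder of order above $(\alpha-1)/3$. This is the origin of $\theta_1$.

**Theorem 4.4.** Let $\theta\le\theta_2$. For all $K,T,\delta>0$ and $n\ge1$, there are a dimension $d$ and a problem in $\mathcal P_d(\theta,K)$, with $\ell=f$, such that $G_S(T)\ge1-\delta$ with probability at least $1-\delta$.

In high dimension, the squared norm of a block of parameters relaxes deterministically after each jump. It therefore acts as a clock, and the loss can use it to drive travelling waves.

### 4.4 The memorization regime

**Theorem 4.5.** Let $\nabla F\in C_b^\infty$ and $T>0$. Write $\rho_T[F]$ for the law of $W_T$ when $\widehat F_S$ is replaced by $F$.

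1. If $\theta>\theta_1$, $U_l\in C_b^\infty$ and $[U_l]_\theta\to0$, then $\rho_T[F+U_l]\to\rho_T[F]$ in total variation.
2. For every vector field $b\in C_b^\infty$, there are $U_l\in C_b^\infty$ with $\|U_l\|_{\theta_1}\to0$ such that $\rho_T[F+U_l]$ converges in total variation to the time-$T$ law of $dW=(b-\nabla F-\eta W)\,dt+dZ$.

Taking $b=2\nabla F$ shows that an arbitrarily small change in the values of the loss can turn heavy-tailed gradient descent into gradient ascent. Letting each sample contribute its own ripples gives the following.

**Theorem 4.6.** Let $\theta\le\theta_1$. For all $K,T_0,\delta>0$ and $n,d\ge1$, there is a problem in $\mathcal P_d(\theta,K)$, with $\ell=f$, such that $\inf_{T\ge T_0}G_S(T)\ge1-\delta$ with probability at least $1-\delta$.

## 5. Quantitative Analysis

**Phase transitions.** Fix $K,T>0$, and let $g(n,d)$ be the supremum of $\mathbb E_SG_S(T)$ over $\mathcal P_d(\theta,K)$. Our theorems give
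$$
\lim_{n\to\infty}g(n,d)=\mathbf 1\{\theta\le\theta_1\}\quad\text{for every }d,
\qquad
\lim_{n\to\infty}\sup_dg(n,d)=\mathbf 1\{\theta\le\theta_2\}.
$$
These transitions concern the worst-case gap itself, rather than an upper bound on it. Their locations do not change when the noise is rescaled.

**Effect of the tail index.** For $\sigma_2=0$, heavier tails raise both thresholds, so fewer losses are safe. For $\sigma_2>0$, heavier tails lower $\theta_1$. In that case the Brownian part does the smoothing, and the small jumps that power the ratchet become rarer as $\alpha$ decreases. In both cases the thresholds tend to $1/3$ and $1/2$ as $\alpha\to2$, whereas Langevin dynamics needs no Hölder bound at all.

**Comparison with existing works.** Take $\sigma_2>0$ and $v=\sigma_2^2/\eta$. The problems in Theorem 4.6 satisfy the hypotheses of (2). On them, adding stable noise raises the gap from $\widetilde O(n^{-1/2})$ to nearly $1$, and such problems exist for every $\sigma_1>0$.

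In the other direction, Proposition 4.1 shows that no factor growing with $d$ is needed for Lipschitz losses. Dupuis and Şimşekli (2024) predict a transition in $\sigma_1\sqrt d$ from such a factor, so that transition is distinct from the two proved here.

## 6. Conclusion

We determined, for every Hölder exponent, whether heavy-tailed gradient dynamics generalizes and whether it does so uniformly in the dimension. The results are worst-case statements in continuous time. The ripples in our lower bounds are very fine, and a discretization with a fixed step need not resolve them. We have not optimized the power of $K$ in Theorem 4.2 or quantified the dimension in Theorem 4.4.

---

**Organization of the appendix.** Appendix A proves the dimension-free bounds. Appendix B develops estimates in terms of the current (4) and proves Theorem 4.3. Appendix C constructs the ratchets, and Appendix D the travelling waves.

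## A. Proofs of Proposition 4.1 and Theorem 4.2

Fix $S$ and write $F=\widehat F_S$. For $t'\le t$, we have $W_t=e^{-\eta(t-t')}W_{t'}+\xi_{t',t}+D_{t',t}$, where
$$
\xi_{t',t}=\int_{t'}^te^{-\eta(t-u)}dZ_u,\qquad D_{t',t}=-\int_{t'}^te^{-\eta(t-u)}\nabla F(W_u)\,du .
$$
Let $h\le1$. Given the clock, $\xi_{0,h}\sim\mathcal N(0,V_hI)$ with $V_h\ge e^{-2\eta}\tau_h$. Convexity of the divergence and (3) give
$$
\mathrm{KL}(\xi_{0,h}+y\,\|\,\xi_{0,h})\le c\,|y|^2h^{-2/\beta}. \tag{7}
$$

### A.1 Delaying the drift

The next lemma is in the spirit of the shifted divergences of Feldman et al. (2018).

**Lemma A.1.** Let $0=t_0<t_1<\cdots$ increase to $T$, with $h_i=t_{i+1}-t_i\le1$ for $i\ge1$. For any initial law,
$$
\mathrm{KL}\big(W_T\,\|\,e^{-\eta T}W_0+\xi_{0,T}\big)\le c\sum_{i\ge1}h_i^{-2/\beta}\,\mathbb E|D_{t_{i-1},t_i}|^2 .
$$

*Proof.* Put $Y_0=\xi_{0,t_1}$ and $Y_i=\xi_{t_i,t_{i+1}}+e^{-\eta h_i}D_{t_{i-1},t_i}$. Almost surely,
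$$
W_T=e^{-\eta T}W_0+\sum_{i\ge0}e^{-\eta(T-t_{i+1})}Y_i .
$$
The past up to time $t_i$ determines $W_0,Y_0,\dots,Y_{i-1}$. Given this past, $Y_i$ is a translate of the independent variable $\xi_{t_i,t_{i+1}}$.

The chain rule, convexity and (7) therefore bound the divergence of $(W_0,Y_0,\dots,Y_l)$ from $(W_0,\xi_{0,t_1},\dots,\xi_{t_l,t_{l+1}})$ by the stated sum. Apply data processing, and then lower semicontinuity as $l\to\infty$. ∎

For $h\in(0,1]$, define the partition $\Pi(T,h)$ as follows. If $T\le h$, take $t_i=T-2^{-i}T$. Otherwise take $t_i=T-2^{1-i}h$ for $i\ge1$.

*Proof of Proposition 4.1.* Use $\Pi(T,1)$. On each dyadic window $[t_{i-1},t_i]$ we have $T-t\in[2h_i,4h_i]$, and Cauchy–Schwarz gives
$$
|D_{t_{i-1},t_i}|^2\le2h_i\int_{t_{i-1}}^{t_i}|\nabla F(W_t)|^2dt .
$$
If $T>1$, the first window has $h_1=\frac12$ and $|D_{0,t_1}|^2\le\eta^{-1}\int_0^{t_1}e^{-\eta(t_1-t)}|\nabla F(W_t)|^2dt$. Insert these bounds in Lemma A.1. ∎

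### A.2 Proof of Theorem 4.2

Let $P_t$ be the semigroup of $W$, and let $Q_t$ be the semigroup for $F=0$. Put $\gamma=1+(\theta-1)/\beta$, so that $\kappa=\gamma-1/\beta$. The condition $\theta>\theta_2$ gives
$$
\kappa>0,\qquad\tfrac12<\gamma\le1,\qquad\gamma-1+\kappa>0 .
$$
For $h_*\in(0,1]$ to be chosen, set
$$
M=\sup_{x,\ h\le h_*}h^{-\gamma}\big(\mathbb E_x|D_{0,h}|^2\big)^{1/2}.
$$
Since $\nabla F$ is Lipschitz and $[F]_\theta\le K$, the gradient is bounded. Hence $M<\infty$.

*Step 1: smoothing.* Let $e$ be a unit vector and $N$ a standard scalar Gaussian. We have $|\delta_yF|\le K(|y|^\theta+|y|)$. Integrating by parts in the single direction $e$ gives
$$
\big|\mathbb E\,\partial_eF(x+\sqrt VNe)\big|=V^{-1/2}\big|\mathbb E[N\,\delta_{\sqrt VNe}F(x)]\big|\le K\big(V^{(\theta-1)/2}+1\big).
$$
Averaging over the other Gaussian coordinates and over the clock yields
$$
\sup_x|Q_h\nabla F(x)|\le cKh^{\gamma-1}\qquad(h\le1).
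$$

*Step 2: comparison with the free process.* For $h\le h_*$, Lemma A.1 with $\Pi(h,h_*)$ gives $\mathrm{KL}(P_h(x,\cdot)\|Q_h(x,\cdot))\le cM^2h^{2\kappa}$. By Pinsker's inequality, the total variation distance is at most $cMh^\kappa$.

*Step 3: conditional means.* Let $t\le h_*$ and $a_i=2^{-i-1}t$. Telescoping gives
$$
P_t\nabla F=Q_t\nabla F+\sum_{i\ge0}P_{t-2a_i}(P_{a_i}-Q_{a_i})Q_{a_i}\nabla F .
$$
By Steps 1 and 2, the $i$-th term has Euclidean norm at most $cKMa_i^{\gamma-1+\kappa}$. This is summable. Integrating in time, we find that $\bar D_t(x):=\mathbb E_xD_{0,t}$ satisfies
$$
|\bar D_t(x)|\le M't^\gamma,\qquad M':=cK(1+Mh_*^\kappa).
$$

*Step 4: second moments.* We use the dyadic argument of stochastic sewing (Lê, 2020). Split $[0,h]$ into $2^l$ equal intervals $[u,u']$, and let
$$
D^{(l)}=\sum_{[u,u']}e^{-\eta(h-u')}\bar D_{u'-u}(W_u).
$$
The difference $D_{0,h}-D^{(l)}$ is a sum of $2^l$ martingale differences, each bounded by $2^{1-l}h\|\nabla F\|_\infty$. It therefore tends to $0$ in $L^2$. Likewise, $D^{(l+1)}-D^{(l)}$ is a sum of $2^l$ martingale differences, each bounded by $3M'(2^{-l}h)^\gamma$. By orthogonality,
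$$
\big(\mathbb E_x|D_{0,h}|^2\big)^{1/2}\le M'h^\gamma\Big(1+3\sum_{l\ge0}2^{l(1/2-\gamma)}\Big).
$$
Thus $M\le c_1K(1+Mh_*^\kappa)$, with $c_1$ independent of $h_*$. Choosing $h_*=\min\{1,(2c_1K)^{-1/\kappa}\}$ gives $M\le2c_1K$.

*Step 5: arbitrary times.* Apply Lemma A.1 with $\Pi(T,h_*)$. The dyadic windows contribute at most $cK^2$. If $T>h_*$, cut the first window into pieces of length $h_*$, starting from the right. This gives
$$
\big(\mathbb E|D_{0,t_1}|^2\big)^{1/2}\le\frac{Mh_*^\gamma}{1-e^{-\eta h_*}}\le cKh_*^{\gamma-1}.
$$
Hence $\mathrm{KL}(\rho_T^S\|\pi_T)\le cK^2h_*^{2\kappa-2}\le c(K^2+K^{2/\kappa})$, and (5) concludes the proof. ∎

## B. Estimates in Terms of the Current

In this appendix, $C$ denotes constants bounded by $c\,d^{\,c}$. Since $C_{\alpha,d}|\mathbb S^{d-1}|\le cd^{\alpha/2}$, every $g\ge0$ satisfies
$$
\int|k(y)|\,g(|y|)\,dy\le C\int_0^\infty g(t)\,t^{-\alpha}dt. \tag{8}
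$$
Fix exponents $0<r<s<(\alpha-1)/2$, and set $q=\beta-1-s\in(s,1)$ and $p=d/q$.

Let $\|u\|_{1+s}=\|u\|_\infty+\|\nabla u\|_s$. For bounded $g$ and $a\in(0,1)$, let $\|g\|_{-a}$ be the smallest constant such that
$$
\Big|\int g\psi\Big|\le\|g\|_{-a}\,\varepsilon^{-a}\langle\psi\rangle_\varepsilon,\qquad
\langle\psi\rangle_\varepsilon:=\|\psi\|_{L^1}+\varepsilon\|\nabla\psi\|_{L^1},
$$
for all $\psi\in W^{1,1}$ and $\varepsilon\in(0,1]$. This norm is nonincreasing in $a$ and is at most $\|g\|_\infty$. We treat vector fields coordinatewise, at the cost of a factor $C$.

### B.1 Elementary inequalities

**Lemma B.1.** For smooth functions, the following hold.

1. $\|gu\|_{-r}\le C\|g\|_{-r}\|u\|_s$.
2. Let $E$ be Lipschitz with $E(x,x')=E(x',x)$ and $|E(x,x')|\le M\min(1,|x-x'|^a)$, where $0<a<\alpha-1$. Then $g(x)=\int k(y)E(x,x+y)\,dy$ satisfies $\|g\|_{a+1-\alpha}\le CM$.
3. $\|\nabla F\|_{\theta-1}\le C[F]_\theta$ for $\theta\in(0,1)$, and $\|\widetilde\nabla u\|_{-q}\le C\|u\|_s$.
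4. $\|g\|_{-q}\le\|g\|_{L^p}$.

*Proof.* We mollify with the normalized kernel $(1-|x|)_+$, whose gradient has $L^1$ norm $d+1$.

(1) Put $\phi=u\psi$ and $A=\|u\|_s\langle\psi\rangle_\varepsilon$. Then $\|\phi\|_{L^1}\le A$, and $\|\delta_y\phi\|_{L^1}\le A(|y|/\varepsilon)^s$ for $|y|\le\varepsilon$. Let $\phi_l$ be the mollification of $\phi$ at scale $\varepsilon_l=2^{-l}\varepsilon$. We have $\langle\phi_0\rangle_\varepsilon\le CA$ and $\langle\phi_{l+1}-\phi_l\rangle_{\varepsilon_l}\le CA2^{-ls}$. Test $g$ against these functions and sum, using $r<s$.

(2) Since $k$ is odd and $E$ is symmetric,
$$
\int g\psi=-\frac12\iint k(y)\,E(x,x+y)\,\delta_y\psi(x)\,dx\,dy .
$$
Now use $\|\delta_y\psi\|_{L^1}\le2\langle\psi\rangle_\varepsilon\min(1,|y|/\varepsilon)$ and (8).

(3) The mollification $F_\varepsilon$ satisfies $|F-F_\varepsilon|\le\varepsilon^\theta[F]_\theta$ and $|\nabla F_\varepsilon|\le C\varepsilon^{\theta-1}[F]_\theta$. Integrating $\nabla(F-F_\varepsilon)$ by parts proves the first bound. Applied to $u$, it also gives
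$$
\Big|\int\psi\,\delta_yu\Big|\le C\|u\|_s\langle\psi\rangle_\varepsilon\min(|y|^s,\varepsilon^{s-1}|y|).
$$
By (8), the nonlocal part of $\widetilde\nabla u$ has $\|\cdot\|_{s+1-\alpha}$ norm at most $C\|u\|_s$. The local part is present only when $q=1-s$, and is covered by the first bound.

(4) Let $p'$ be the conjugate exponent of $p$. The Sobolev inequality $\|\psi\|_{L^{d/(d-1)}}\le\|\nabla\psi\|_{L^1}$ and interpolation give
$$
\|\psi\|_{L^{p'}}\le\|\psi\|_{L^1}^{1-q}\|\nabla\psi\|_{L^1}^q\le\varepsilon^{-q}\langle\psi\rangle_\varepsilon .\qquad∎
$$

**Lemma B.2.** Let $\mathsf R_\lambda=(\lambda+\Psi)^{-1}$. There is a sector $\Sigma=\{|\arg\lambda|\le\frac\pi2+\frac1C\}$ such that
$$
\|\mathsf R_\lambda g\|_{1+s}\le C\|g\|_{-q}\qquad(\lambda\in\Sigma,\ |\lambda|=1).
$$
Moreover, $\|\mathsf R_\mu g\|_{1+s}\le C\mu^{-(q-a)/\beta}\|g\|_{-a}$ for $\mu\ge1$ and $0<a<q$.

*Proof.* The density $p_t$ of $Z_t$ is a Gaussian mixture. By (3), $\|\nabla^lp_t\|_{L^1}\le C(t\wedge1)^{-l/\beta}$ for $l\le3$. Testing at scale $\varepsilon=(t\wedge1)^{1/\beta}$ gives
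$$
\|\nabla^lp_t*g\|_\infty\le C(t\wedge1)^{-(l+a)/\beta}\|g\|_{-a}\qquad(l\le2).
$$
Interpolating between $l=1$ and $l=2$ and integrating against $e^{-\mu t}$ proves the second claim. For $a=q$, we estimate $\delta_y\nabla\mathsf R_1g$ by using $l=1$ for $t<|y|^\beta$ and $l=2$ afterwards. This proves the first claim at $\lambda=1$.

Next, $p_t$ is a convolution of at most two self-similar Gaussian mixtures. Every centered Gaussian density $\phi$ satisfies $\|\operatorname{div}(x\phi)\|_{L^1}\le2d$. Self-similarity then gives $\|\partial_tp_t\|_{L^1}\le C/t$, and so $\|\Psi^le^{-t\Psi}\|_{\infty\to\infty}\le(Cl/t)^l$.

The Taylor series thus extends the semigroup, with norm at most $2$, to a sector of angle $1/C$. Rotating the Laplace integral gives $\|\lambda\mathsf R_\lambda\|_{\infty\to\infty}\le C$ on a sector $\Sigma$ of the stated form. Since $\mathsf R_\lambda$ commutes with translations, the same bound holds in $\|\cdot\|_{1+s}$. Conclude with $\mathsf R_\lambda=\mathsf R_1+(1-\lambda)\mathsf R_\lambda\mathsf R_1$. ∎

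Both lemmas hold with the same constants when $\sigma_1^\alpha$ is replaced by $\varepsilon^{\beta-\alpha}\sigma_1^\alpha$, for $\varepsilon\le1$. Indeed, this changes nothing if $\sigma_2=0$, and (3) uses only $\sigma_2$ otherwise.

### B.2 Admissible drifts

Let $\delta_*=1/C$ be a small constant, fixed in the proof below. We call a drift $b\in C_b^\infty$ *$J$-admissible* if there is a weight $m\in C_b^\infty$ such that
$$
\|m-1\|_s\le\delta_*,\qquad\|j\|_{-r}\le J,\qquad j=mb-\widetilde\nabla m .
$$

**Proposition B.3.** Let $b$ be $J$-admissible, and let $dW=(b(W)-\eta W)dt+dZ$, with any integrable initial law. There is $\Lambda\le(C(1+J))^c$ such that:

1. $\sup_t\mathbb E|W_t|\le\mathbb E|W_0|+\Lambda$, and $\mathbb P(\sup_{t\le T}|W_t|\ge\varrho)\le(\mathbb E|W_0|+\Lambda(1+T))/\varrho$.
2. $W_T$ has a density whose $L^{p'}$ norm is at most $\Lambda(1+1/T+\mathbb E|W_0|)$.
3. Suppose that $b_l$ are $J$-admissible and $\|m_l-m\|_s+\|j_l-j\|_{-r}\to0$. Then the transition probabilities converge in total variation, uniformly over bounded times and bounded starting points.

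*Proof. Step 1: an identity.* Let $A=-\Psi+b\cdot\nabla$, which is the generator without weight decay. The product rule for $\widetilde\nabla$ is
$$
\widetilde\nabla(mu)=m\widetilde\nabla u+u\widetilde\nabla m+\Gamma(m,u),\qquad\Gamma(m,u)=\int k(y)\,\delta_ym\,\delta_yu\,dy. \tag{9}
$$
Apply it to the coordinates of $\nabla u$. This gives $mAu=-\Psi u+\mathcal Ku$, where
$$
\mathcal Ku=\widetilde\nabla\cdot\big((m-1)\nabla u\big)-\sum_i\Gamma_i(m-1,\partial_iu)+j\cdot\nabla u .
$$
The operator $\mathcal K$ is linear in $(m-1,j)$. Parts 3, 2 (with $a=2s$) and 1 of Lemma B.1 bound its three terms:
$$
\|\mathcal Ku\|_{-q}\le C\big(\|m-1\|_s+\|j\|_{-r}\big)\|\nabla u\|_s. \tag{10}
$$

*Step 2: the resolvent.* Suppose first that $\|j\|_{-r}\le\delta_*$, and let $\lambda\in\Sigma$ with $|\lambda|=1$. If $u\in C_b^\infty$ and $(\lambda-A)u=g$, then
$$
u=\mathsf R_\lambda\big[mg+\mathcal Ku-\lambda(m-1)u\big]. \tag{11}
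$$
For $\delta_*$ small enough, Lemma B.2 and (10) let us absorb the last two terms. We obtain
$$
\|u\|_{1+s}\le C\|mg\|_{-q}. \tag{12}
$$

For general $J$, rescale by $u^\varepsilon=u(\varepsilon\,\cdot)$. Then $\varepsilon^\beta(Au)^\varepsilon=A_\varepsilon u^\varepsilon$, where $A_\varepsilon$ has jump coefficient $\varepsilon^{\beta-\alpha}\sigma_1^\alpha$, weight $m^\varepsilon$ and current $\varepsilon^{\beta-1}j^\varepsilon$. These satisfy
$$
\|m^\varepsilon-1\|_s\le\delta_*,\qquad\|\varepsilon^{\beta-1}j^\varepsilon\|_{-r}\le\varepsilon^{\beta-1-r}J .
$$
Define $\varepsilon_0$ by $\varepsilon_0^{\beta-1-r}(1+J)=\delta_*$. For $\lambda\in\Sigma$ with $\varepsilon:=|\lambda|^{-1/\beta}\le\varepsilon_0$, estimate (12) and Lemma B.1(4) give
$$
\|u\|_\infty+\varepsilon\|\nabla u\|_\infty\le\frac C{|\lambda|}\min\big(\|g\|_\infty,\ \varepsilon^{-q}\|g\|_{L^p}\big). \tag{13}
$$
Let $u'$ solve the same equation for a second $J$-admissible drift. Subtracting the rescaled identities (11) and absorbing again gives
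$$
\|u-u'\|_\infty\le\frac{C\,\mathsf d}{|\lambda|}\|g\|_\infty,\qquad\mathsf d:=\|m-m'\|_s+\|j-j'\|_{-r}. \tag{14}
$$

*Step 3: the semigroup.* On bounded uniformly continuous functions, $b\cdot\nabla$ has relative bound zero with respect to $\Psi$, because $\beta>1$. So $A$ generates an analytic semigroup $P_t$, with core $C_b^\infty$. It is the transition semigroup of the SDE without weight decay.

By (13), the resolvent set meets $\Sigma\cap\{|\lambda|\ge\varepsilon_0^{-\beta}\}$ in a relatively open and closed subset. This subset contains all large real $\lambda$, so it is the whole set. The resolvent preserves $C_b^\infty$, as one sees by bootstrapping $u=\mathsf R_1[g+(1-\lambda)u+b\cdot\nabla u]$.

Let $t\le t_0:=\varepsilon_0^\beta$. Integrate $e^{\lambda t}(\lambda-A)^{-1}$ along the boundary of $\Sigma\cap\{|\lambda|\ge1/t\}$. Estimates (13) and (14) yield
$$
\|P_tg\|_\infty+t^{1/\beta}\|\nabla P_tg\|_\infty\le Ct^{-q/\beta}\|g\|_{L^p},\qquad\|P_t-P_t'\|_{\infty\to\infty}\le C\,\mathsf d. \tag{15}
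$$

*Step 4: claim 1.* We correct a Lyapunov function in the manner of Zvonkin (1974). Let $V=\sqrt{1+|w|^2}$, $\varepsilon=\varepsilon_0$, $\lambda=\varepsilon^{-\beta}$ and $u=(\lambda-A)^{-1}AV$. Then $(1-A_\varepsilon)u^\varepsilon=A_\varepsilon V^\varepsilon$.

We have $\|\Psi V\|_\infty\le C$ and $\|\nabla V^\varepsilon\|_s\le2\varepsilon$. Hence (10) and (12) give
$$
\|u^\varepsilon\|_{1+s}\le C(\varepsilon^\beta+\delta_*\varepsilon)\le C\delta_*\varepsilon .
$$
We fix $\delta_*$ small enough that this is at most $\varepsilon/2$. Then $|u|\le\frac12$ and $|\nabla u|\le\frac12$.

The function $\widetilde V=V+u+\frac12$ satisfies $|w|\le\widetilde V\le|w|+2$, $A\widetilde V=\lambda u$ and $w\cdot\nabla\widetilde V\ge\frac12|w|-1$. Therefore
$$
(A-\eta w\cdot\nabla)\widetilde V\le\frac\lambda2+2\eta-\frac\eta2\widetilde V .
$$
Itô's formula, Grönwall's lemma and optional stopping prove claim 1.

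*Step 5: claim 2.* Let $h=\min(T,t_0)$ and $g\in C_c^\infty$. Itô's formula gives
$$
\mathbb Eg(W_T)=\mathbb EP_hg(W_{T-h})-\eta\int_0^h\mathbb E\big[W_{T-t}\cdot\nabla P_tg(W_{T-t})\big]dt .
$$
Since $(1+q)/\beta<1$, (15) bounds the absolute value by $C\|g\|_{L^p}(h^{-1}+\sup_t\mathbb E|W_t|)$. Claim 2 follows from claim 1 and duality.

*Step 6: claim 3.* Replace $-\eta w$ by a field $b^\circ\in C_c^\infty$ that agrees with it on a large ball. The drifts $b_l+b^\circ$ have weights $m_l$ and currents $j_l+m_lb^\circ$, and both converge. By (15) and the semigroup property, their transition probabilities converge in total variation, uniformly over bounded times.

The modified and original processes agree until they leave the ball. By claim 1, the probability of leaving is uniformly small when the ball is large. ∎

### B.3 A substitute for the Gibbs weight

Using an exponential weight to remove a rough term follows Hairer and Labbé (2015). The cubic estimate below parallels Constantin, E and Titi (1994).

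**Lemma B.4.** Let $\theta_1<\theta<1$. Choose
$$
\frac{\alpha-1}3<s<\min\Big(\frac{\alpha-1}2,\ \theta+\beta-2\Big),\qquad r=\alpha-1-2s .
$$
If $\nabla F\in C_b^\infty$ and $[F]_\theta\le K$, then $-\nabla F$ is $J$-admissible with $J=(C(1+K))^c$. For fixed $K$, the pair $(m,j)$ depends continuously on $F$ in the seminorm $[\cdot]_\theta$.

*Proof.* These choices ensure $0<r<s$ and $1-\theta<q$. Put
$$
\chi=\mathsf R_\mu\nabla F,\qquad\varphi=\operatorname{div}\chi,\qquad m=e^\varphi .
$$
By Lemmas B.1(3) and B.2, some $\mu=(C(1+K))^c$ gives $\|\chi\|_\infty+\|\varphi\|_s\le\delta_*/2$. The norm $\|\cdot\|_s$ is submultiplicative, so $\|m-1\|_s\le\delta_*$.

Since $\chi$ is curl-free, $\widetilde\nabla\varphi=-\Psi\chi=\mu\chi-\nabla F$. Also $D(m(x),m(x+y))=m(x)(e^{\delta_y\varphi}-1-\delta_y\varphi)$. By (6), the current is
$$
j=-m\Big[\mu\chi+\int k(y)\big(\cosh\delta_y\varphi-1\big)dy+\int k(y)\big(\sinh\delta_y\varphi-\delta_y\varphi\big)dy\Big].
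$$
Lemma B.1(2), with $a=2s$, bounds the first integral by $C$ in $\|\cdot\|_{-r}$. By (8), the second is at most
$$
C\int_0^\infty\min(1,t^{3s})\,t^{-\alpha}dt,
$$
which is finite because $3s>\alpha-1$. Lemma B.1(1) now gives $\|j\|_{-r}\le C\mu$.

Finally, $\chi$ and $\varphi$ are linear in $F$. The derivatives of $\cosh x-1$ and $\sinh x-x$ are $O(|x|)$ and $O(x^2)$ near zero. The same estimates therefore apply to differences, which proves continuity. ∎

Part 1 of Theorem 4.5 follows from Lemma B.4 and Proposition B.3(3), after lowering $\theta$ if $\theta=1$.

### B.4 Proof of Theorem 4.3

We may assume $\theta<1$. We may also assume $\nabla\widehat F_S\in C_b^\infty$. Indeed, mollification does not increase the Hölder seminorm, the corresponding solutions converge pathwise, and KL is lower semicontinuous.

Take the prior $\pi(dw)\propto(1+|w|)^{-d-1}dw$. Its normalizing constant is the volume of the unit ball, which is less than $6$. Let $u_T$ be the density of $W_T$. Two applications of Jensen's inequality give
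$$
\mathrm{KL}(\rho_T^S\|\pi)\le p\log\|u_T\|_{L^{p'}}+(d+1)\log\big(1+\mathbb E|W_T|\big)+\log6 .
$$
We have $p=d/q$ and $\mathbb E|W_0|\le\sqrt{vd}$. By Lemma B.4 and Proposition B.3, the right-hand side is at most $c\,d\log(1+d+K+1/T)$. Apply (5). ∎

## C. Ratchets: Proofs of Theorems 4.5(2) and 4.6

We now use Proposition B.3 with fixed exponents $0<r<s<(\alpha-1)/3$.

We also need the following fact about separated scales. Let $0<\theta<1$, $\varepsilon_1\le1$ and $\varepsilon_{l+1}\le\varepsilon_l/2$. Then
$$
|U_l|\le A\varepsilon_l^\theta\ \text{ and }\ |\nabla U_l|\le A\varepsilon_l^{\theta-1}\ \text{ for all }l
\quad\Longrightarrow\quad\Big\|\sum_lU_l\Big\|_\theta\le cA. \tag{16}
$$
To see this, sum the bounds $A\min(2\varepsilon_l^\theta,|y|\varepsilon_l^{\theta-1})$ on $|\delta_yU_l|$.

### C.1 Producing a prescribed drift

**Lemma C.1.** For every vector field $b\in C_b^\infty$ and every $\delta\in(0,\frac12)$, there are $U,m\in C_b^\infty$ such that
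$$
\|U\|_{\theta_1}+\|m-1\|_s+\Big\|-\nabla U-\frac{\widetilde\nabla m}m-b\Big\|_\infty\le\delta .
$$

*Proof. Step 1: a periodic profile.* Fix a unit vector $e$, let $g(\vartheta)=\cos\vartheta+\sin2\vartheta$, and define $h$ by
$$
\int k(y)\big(e^{x[g(\vartheta+e\cdot y)-g(\vartheta)]}-1\big)dy=h(x,\vartheta)\,e .
$$
The components orthogonal to $e$ vanish by symmetry. Integrating out the orthogonal variables gives, for some $c_0>0$,
$$
h(x,\vartheta)=c_0\int_{\mathbb R}\frac{\operatorname{sgn}t}{|t|^\alpha}\big(e^{x[g(\vartheta+t)-g(\vartheta)]}-1\big)dt .
$$
This function is smooth, is periodic in $\vartheta$, and vanishes at $x=0$. Let $\bar h(x)$ be its average in $\vartheta$.

Let $M_l(t)$ be the average of $(g(\vartheta+t)-g(\vartheta))^l$. Then $M_1=0$ and $M_l(-t)=(-1)^lM_l(t)$. A direct computation gives
$$
M_3(t)=-3\sin t+\tfrac32\sin2t .
$$
Expand the exponential. The even powers cancel against the odd kernel, so
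$$
\bar h(x)=-\gamma x^3+O(x^5),\qquad\gamma=c_0\,(1-2^{\alpha-2})\int_0^\infty\frac{\sin t}{t^\alpha}\,dt>0 .
$$
Set $H(x,\vartheta)=\int_0^\vartheta(h(x,\cdot)-\bar h(x))$. It is smooth and periodic in $\vartheta$, and $|H|+|\partial_\vartheta H|=O(|x|)$.

*Step 2: one ripple.* Let $a\in C_b^\infty$ with $|a|\le A$, where $A>0$. Put $\nu=\varepsilon^{(\alpha-1)/3}$ and $\vartheta=e\cdot w/\varepsilon$, and define
$$
\varphi=\nu a(w)g(\vartheta),\qquad m=e^\varphi,\qquad U=-\sigma_2^2\varphi-\varepsilon^{2-\alpha}H(\nu a(w),\vartheta).
$$
Freezing $a$ at $w$ changes $\delta_y\varphi(w)$ by $O(\nu\min(1,|y|))$, which is integrable against $|k|$. Rescaling $y$, we obtain, uniformly in $w$,
$$
\frac{\widetilde\nabla m}m=\sigma_2^2\nabla\varphi+\varepsilon^{1-\alpha}h(\nu a,\vartheta)\,e+O(\nu),
$$
$$
-\nabla U=\sigma_2^2\nabla\varphi+\varepsilon^{1-\alpha}\big(h(\nu a,\vartheta)-\bar h(\nu a)\big)e+O(\nu).
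$$
Because $\varepsilon^{1-\alpha}\nu^3=1$, subtracting gives
$$
-\nabla U-\frac{\widetilde\nabla m}m=\gamma a^3e+O(\nu).
$$
Moreover, $\|m-1\|_s=O(\nu\varepsilon^{-s})\to0$ as $\varepsilon\to0$. For small $\varepsilon$, we also have $|U|\le cA\varepsilon^{\theta_1}$ and $|\nabla U|\le cA\varepsilon^{\theta_1-1}$.

*Step 3: superposition.* By (9),
$$
\frac{\widetilde\nabla(mm')}{mm'}=\frac{\widetilde\nabla m}m+\frac{\widetilde\nabla m'}{m'}+\frac{\Gamma(m,m')}{mm'}. \tag{17}
$$
For a fixed smooth weight $m$, the last term is $O(\|m'-1\|_\infty)$.

Choose $a_i\in C_b^\infty$ with $\gamma a_i^3$ uniformly close to $b_i$, for $i=1,\dots,d$. For each $i$, take $M$ ripples with direction $e_i$ and amplitude $M^{-1/3}a_i$. Choose the $Md$ scales one after another. Each should be at most half the previous one, and small enough that the errors in Step 2 and (17) are negligible.

Let $U$ be the sum of the ripples and $m$ the product of their weights. The last two terms in the statement are then as small as we wish. By (16), $\|U\|_{\theta_1}=O(M^{-1/3})$, whatever the scales. Taking $M$ large completes the proof. ∎

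*Proof of Theorem 4.5(2).* Take $(U_l,m_l)$ from Lemma C.1 with $\delta\to0$. For the drift $-\nabla(F+U_l)$, the current of $m_l$ converges uniformly to $b-\nabla F$. This limit is the current of the weight $1$ for the drift $b-\nabla F$. Apply Proposition B.3(3). ∎

### C.2 Proof of Theorem 4.6

Let $\delta$ be small, and let $\mu_z$ be uniform on $\{1,\dots,N\}$ with $N\ge n^2/\delta$. With probability at least $1-\delta$, the samples are distinct. We work on this event and regard $S$ as a set.

*The smooth part of the loss.* Assign to $S$ the target $w_S=D\sum_{z\in S}2^ze_1$. Distinct targets are at distance at least $2D$. Let $\psi$ be a smooth bump with values in $[0,1]$, equal to $1$ on the ball of radius $\frac12$ and supported in the open unit ball. Set
$$
f_0(w,z)=1-\delta-(1-2\delta)\sum_{S'\ni z,\ |S'|=n}\psi\Big(\frac{w-w_{S'}}D\Big).
$$
Choose $D\ge4\sqrt d$ so large that $|\nabla f_0|\le\min(1,K/2)$. When $|w-w_S|\le2\sqrt d$, we have $f_0(w,z)=\delta$ for $z\in S$, and $f_0(w,z)=1-\delta$ otherwise.

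*A reference drift.* Let $\mathfrak h$ act coordinatewise by a nondecreasing $C_b^\infty$ function that equals the identity on $[-D2^{N+2},D2^{N+2}]$. For $a>1$, put
$$
b_z(w)=-\frac an\,\mathfrak h(w)+(a+\eta)D2^ze_1,\qquad b_S=\sum_{z\in S}\Big(b_z-\frac1n\nabla f_0(\cdot,z)\Big).
$$
Let $d\overline W=(b_S(\overline W)-\eta\overline W)dt+dZ$ and $Y=\overline W-w_S$. Whenever $|Y^i|\ge1$, the drift of this coordinate points toward $0$ and has size at least $a-1$.

Suppose that $(a-1)t\ge2|Y_0|$. Consider the last time before $t$ at which $Y^i\le1$, or time $0$ if there is none, and do the same for $-Y^i$. This gives
$$
\max_i|Y_t^i|\le1+\sup_{u\le t}\Big(|Z_t-Z_u|-\frac{a-1}2(t-u)\Big).
$$
By time reversal, this supremum is stochastically dominated by $\sup_{u\ge0}(|Z_u|-\frac{a-1}2u)$. The latter tends to $0$ almost surely as $a\to\infty$, since $Z$ is càdlàg, $Z_0=0$ and $Z_u/u\to0$ as $u\to\infty$. For large $a$, we therefore have
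$$
\mathbb P_x\big(|\overline W_t-w_S|\le2\sqrt d\big)\ge1-\delta\quad\text{whenever }(a-1)t\ge2|x-w_S|. \tag{18}
$$
We also take $a$ so large that, for each $S$, $(a-1)T_0\ge2|W_0-w_S|$ with probability at least $1-\delta$.

*Realizing the drift by ripples.* Apply Lemma C.1 to $b_1,\dots,b_N$ in turn, obtaining pairs $(U_z,m_z)$. Define
$$
\ell=f=f_0(\cdot,z)+nU_z .
$$
If $n\|U_z\|_{\theta_1}\le\min(\delta,K/2)$, then $0\le f\le1$ and the problem lies in $\mathcal P_d(\theta,K)$.

Choose the accuracy for each $z$ after the previous weights have been fixed. By (17), we obtain a sequence of such problems with the following property for every $S$. The weight $\prod_{z\in S}m_z$ tends to $1$ in $\|\cdot\|_s$, and its current for the drift $-\nabla\widehat F_S$ tends uniformly to $b_S$. After discarding finitely many terms, all these drifts are admissible with a common $J$.

By Proposition B.3(1), there is $\varrho$ such that $\mathbb P(|W_t|>\varrho)\le\delta$ for all $t$, all $S$ and all problems in the sequence. Choose $T_1\ge T_0$ with $(a-1)T_1\ge2(\varrho+\max_S|w_S|)$. By Proposition B.3(3), one problem in the sequence has transition probabilities within $\delta$ of those of $\overline W$, for all $S$, all $|x|\le\varrho$ and all $t\le T_1$.

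For $T\in[T_0,T_1]$, apply (18) from time $0$. For $T>T_1$, apply it from time $T-T_1$. In both cases, $|W_T-w_S|\le2\sqrt d$ with probability at least $1-4\delta$. On this event, $\widehat L_S(W_T)\le2\delta$ and $L(W_T)\ge(1-n/N)(1-2\delta)$. Hence $G_S(T)\ge1-13\delta$ for all $T\ge T_0$. Replacing $\delta$ by $\delta/13$ completes the proof. ∎

## D. Travelling Waves: Proof of Theorem 4.4

We first study the two-dimensional system
$$
dX=\big(b(X,R)-\eta X\big)dt+dZ^1,\qquad dR=-2\eta R\,dt+d\tau, \tag{19}
$$
with $X_0\sim\mathcal N(0,v)$ and $R_0=v$. Here $Z^1$ is one coordinate of $Z$, and $\tau$ is its clock. We write $X^b$ for the solution.

Between jumps, $R$ moves with velocity $\omega(R)=2\sigma_2^2-2\eta R$. Put $\sigma=\sigma_2^2$ if $\sigma_2>0$, and $\sigma=\sigma_1^\alpha$ otherwise.

### D.1 One wave

The next lemma is a form of stochastic Stokes drift (Jansons and Lythe, 1998).

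**Lemma D.1.** Let $a,b\in C_c^\infty(\mathbb R^2)$ and $\varsigma\in\{\pm1\}$. Define
$$
U_\varepsilon=\varepsilon^{\theta_2}a(x,R)\sin\Big(\frac x\varepsilon+\frac{\varsigma R}{\varepsilon^\beta}\Big),\qquad
b_{a,\varsigma}=-\frac{\varsigma\,\omega\,a^2}{2(\sigma^2+\omega^2)} .
$$
Then $\mathbb E\big|X_T^{\,b-\partial_xU_\varepsilon}-X_T^{\,b+b_{a,\varsigma}}\big|\to0$ as $\varepsilon\to0$.

*Proof.* Let $s=(\beta-1)/2$, so that $\theta_2=1-s$. Let $\mathcal G_0$ be the generator of the Lévy process $(Z^1,2\sigma_1^2\Xi)$. The generator of (19) is $\mathcal G=\mathcal G_0+\omega\partial_R+(b-\eta x)\partial_x$.

For $l=1,2$, put $E_l=\exp(il(x/\varepsilon+\varsigma R/\varepsilon^\beta))$. Conditioning on the clock gives
$$
\mathcal G_0E_l=-\Big[\sigma_2^2l^2\varepsilon^{-2}+\sigma_1^\alpha\big(l^2\varepsilon^{-2}-2il\varsigma\varepsilon^{-\beta}\big)^{\alpha/2}\Big]E_l .
$$
Hence $(\mathcal G_0+\omega\partial_R)E_l=\varepsilon^{-\beta}\mu_l^\varepsilon E_l$. The function $\mu_l^\varepsilon$ differs from $\mu_l:=-\sigma l^\beta+il\varsigma\omega(R)$ by a constant that tends to $0$.

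The carré du champ of $E_l$ is $O(\varepsilon^{-\beta})$. Let $A$ be an amplitude that is bounded in $C^2$ and has a fixed compact support. The product rule, with Cauchy–Schwarz for the cross term, gives
$$
\mathcal G(AE_l)=\varepsilon^{-\beta}\mu_l^\varepsilon AE_l+O(\varepsilon^{-1}). \tag{20}
$$
The carré du champ of $AE_l$ is also $O(\varepsilon^{-\beta})$.

Define the correctors
$$
\chi_1=\varepsilon^{1+s}\operatorname{Re}\frac{aE_1}{\mu_1^\varepsilon},\qquad
\chi_2=\frac{\varepsilon^\beta}2\operatorname{Re}\frac{ia^2E_2}{\mu_1\mu_2^\varepsilon}.
$$
We have $\partial_xU_\varepsilon=\varepsilon^{-s}a\operatorname{Re}E_1+O(\varepsilon^{1-s})$ and $\operatorname{Re}(i/\mu_1)=\varsigma\omega/(\sigma^2+\omega^2)$. Using (20), we find, uniformly on $\mathbb R^2$,
$$
\mathcal G\chi_1=\partial_xU_\varepsilon+o(1),\qquad
\partial_xU_\varepsilon\,\partial_x\chi_1=-b_{a,\varsigma}+\frac12\operatorname{Re}\frac{ia^2E_2}{\mu_1}+o(1),
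$$
$$
\mathcal G\chi_2=\frac12\operatorname{Re}\frac{ia^2E_2}{\mu_1}+o(1),\qquad
\partial_xU_\varepsilon\,\partial_x\chi_2=O(\varepsilon^s).
$$
So $\chi=\chi_1+\chi_2$ satisfies
$$
(\mathcal G-\partial_xU_\varepsilon\,\partial_x)\chi=\partial_xU_\varepsilon+b_{a,\varsigma}+o(1).
$$
Moreover, $\|\chi\|_\infty\to0$ and the carré du champ of $\chi$ is $O(\varepsilon)$. Itô's formula along $X=X^{\,b-\partial_xU_\varepsilon}$ now gives
$$
\sup_{t\le T}\mathbb E\Big|\int_0^t(\partial_xU_\varepsilon+b_{a,\varsigma})(X_u,R_u)\,du\Big|\to0 .
$$
Since $b+b_{a,\varsigma}$ is Lipschitz, Grönwall's lemma concludes the proof. ∎

### D.2 Moving one coordinate

Let $\delta$ be small. Let $f_0$ be smooth and nonincreasing, equal to $1-\delta$ on $(-\infty,D]$ and to $\delta$ on $[2D,\infty)$. For $D$ large, we can ensure that
$$
|f_0'|\le K/3,\qquad\mathbb P\big(\sup_{t\le T}|X_t^0|>D\big)\le\delta .
$$

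The variable $R_T$ is a constant plus a positive stable variable, so $\omega(R_T)\neq0$ almost surely. This is where the heavy tails enter: for Langevin dynamics started at equilibrium, $\omega(R_t)$ vanishes identically.

The process $R$ is almost surely continuous at time $T$. So there are a compact set $\mathcal C\subset\{\omega\ne0\}$ and $h\in(0,T)$ such that, with probability at least $1-\delta$, $R_t\in\mathcal C$ for all $t\in[T-h,T]$.

Choose $a\in C_c^\infty(\mathbb R^2)$, vanishing near $\{\omega=0\}$, such that the nonnegative drift
$$
b^*=\frac{|\omega|\,a^2}{2(\sigma^2+\omega^2)}-\frac{f_0'}n
$$
is at least $4D(\eta+1/h)$ on $[-D,5D]\times\mathcal C$.

The difference $Y=X^{b^*}-X^0$ solves $\dot Y=b^*-\eta Y$ with $Y_0=0$, so $Y\ge0$. On the two good events, $\dot Y\ge4D/h$ during $[T-h,T]$ whenever $Y\le4D$. Thus $Y_T\ge4D$ on these events, and $\mathbb P(X_T^{b^*}\ge3D)\ge1-2\delta$.

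Let $a_\varsigma=M^{-1/2}a\,\mathbf 1\{\varsigma\omega<0\}$. Then $b^*+f_0'/n$ is the sum of $M$ copies of $b_{a_\varsigma,\varsigma}$ for each sign $\varsigma$. Use Lemma D.1 to replace these $2M$ terms by waves, one at a time. At each step, the remaining drift lies in $C_c^\infty$. We take each new scale sufficiently small and at most half the previous one.

By (16), the sum $U\in C_c^\infty(\mathbb R^2)$ of the waves satisfies $\sup_R\|U(\cdot,R)\|_{\theta_2}=O(M^{-1/2})$. We can therefore arrange that
$$
n\sup_R\|U(\cdot,R)\|_{\theta_2}\le\min(\delta,K/3),\qquad
\mathbb P\Big(X_T^{-f_0'/n-\partial_xU}\ge\tfrac52D\Big)\ge1-3\delta. \tag{21}
$$

### D.3 Building the clock from parameters

Let $\mu_z$ be uniform on $\{1,\dots,N\}$ with $N\ge n^2/\delta$. We work on the event that the samples are distinct, which has probability at least $1-\delta$. For $w=(x,y)\in\mathbb R^N\times\mathbb R^{d'}$, define
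$$
\ell(w,z)=f(w,z)=f_0(x_z)+nU\big(x_z,\,|y|^2/d'\big)\in[0,1].
$$
Since $U$ has compact support, $|\nabla_yf|=O(d'^{-1/2})$. For large $d'$, the problem therefore lies in $\mathcal P_{N+d'}(\theta_2,K)\subset\mathcal P_{N+d'}(\theta,K)$.

Up to time $T$, the block $y_t$ stays within $O(d'^{-1/2})$ of the solution with $f=0$. Given the clock, that solution has law $\mathcal N(0,R_tI_{d'})$ at time $t$. By the law of large numbers, for each $t$,
$$
\mathbb E\min\big(1,\big||y_t|^2/d'-R_t\big|\big)\to0\qquad\text{as }d'\to\infty .
$$

Let $z\in S$. The function $\partial_xU$ is bounded and Lipschitz, so Grönwall's lemma shows that $x_z(T)$ converges in law to the variable in (21). For large $d'$, we thus have $\mathbb P(x_z(T)\ge2D)\ge1-4\delta$. For $z\notin S$, the coordinate $x_z$ has the law of $X^0$, so $\mathbb P(x_z(T)\le D)\ge1-\delta$.

It follows that
$$
\mathbb E[\widehat L_S(W_T)\mid S]\le6\delta,\qquad
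\mathbb E[L(W_T)\mid S]\ge(1-n/N)(1-\delta)(1-2\delta)\ge1-4\delta .
$$
Hence $G_S(T)\ge1-10\delta$. Replacing $\delta$ by $\delta/10$ completes the proof. ∎
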